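# Near-Optimal Dynamic Selection of the Most Probable Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $k$ simulated solutions, the most probable best (MPB) is the one most likely to be optimal when the input model is drawn from $B$ candidates. Existing procedures for selecting it are derived from large deviations limits and carry no optimality guarantee at a finite budget. The dynamic program that maximizes the Bayesian probability of correct selection has a state space that is exponential in $B$. We show that, for fixed $k$, this program admits a polynomial-time approximation scheme. For any input model probabilities, any budget and any nondegenerate independent normal prior, the scheme returns a policy that respects the budget and is within $\varepsilon$ of the best fully adaptive policy. We also solve the program explicitly in two limiting cases. With two solutions and many input models, it reduces to one stopping problem per input model. With any number of solutions, a symmetric prior and $m$ replications per input model, a two-stage policy attains the optimal probability of false selection to first order. That probability is of order $m^{-1/2}$, whereas the best allocation fixed in advance gives $m^{-1/4}$.

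## 1. Introduction

A simulation study is usually run under an input model that is not known exactly, and the best solution may change with that model. Kim et al. (2022) propose to select the *most probable best* (MPB), the solution that is optimal with the largest probability over $B$ candidate input models. We call the candidates *scenarios*. Selecting the MPB is a nested ranking and selection (R&S) problem: each scenario has its own best solution, and these winners are combined by a weighted vote.

Kim et al. (2022) derive the large deviations rate of a static allocation, and they design plug-in algorithms whose sampling ratios asymptotically optimize a lower bound on it. They point out that the finite-budget problem is a dynamic program (DP), and they leave open the design of a procedure based on it, including the choice of an acquisition function. Two obstacles stand in the way. The state consists of $kB$ posterior distributions. Moreover, the reward is a discontinuous function of all scenarios together, so the value of simulating one scenario depends on what has been learned about the others.

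Our main result, Theorem 1, is that the DP can nevertheless be solved to any additive accuracy in polynomial time when $k$ is fixed. The resulting policy treats a bounded number of scenarios jointly. All others are simulated in parallel over a bounded number of rounds, each using only its own outputs and one public message per round. Neither bound depends on $B$, the budget or the scenario probabilities. Theorems 2 and 3 then identify the acquisition function and measure the gain from dynamic sampling. To our knowledge, Theorem 1 is the first near-optimality guarantee for MPB selection at a finite budget.

Earlier work falls into three groups. The first optimizes large deviations rates, following Glynn and Juneja (2004); Song and Kim (2025) extend the MPB analysis to input data collection. Convergence of sampling ratios does not by itself control the error probability (Wu and Zhou 2018, Li and Wan 2026). Even in classical R&S, no procedure attains the optimal static rate on every instance (Goldberger 2026).

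The second group is Bayesian. Myopic and approximate DP policies are studied by Chick and Inoue (2001), Frazier et al. (2008) and Peng et al. (2018). Guha and Munagala (2007) give constant-factor approximations for the expected mean of the selected solution; see Guha (2026) for recent work on budgeted Bayesian bandits. Lagrangian relaxation is effective when the reward is a sum over components (Whittle 1988, Adelman and Mersereau 2008, Brown and Smith 2020). Our reward is not such a sum.

The third group evaluates a vote when one query reveals one ballot. Constant-factor approximations to the expected cost of exact evaluation are known for weighted majorities (Deshpande et al. 2016) and for plurality (Hellerstein et al. 2024). The closest approximation schemes are those of Bhalgat et al. (2011) and Fu et al. (2018), which group single-use actions into a bounded number of blocks and track a monotone state. Here a scenario may be revisited many times, and the aggregate state is a vector martingale whose covariance the policy controls.

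We borrow the idea of blocks from these papers and the critical index from Servedio (2007). We also use an energy increment argument in the manner of Szemerédi (1978), iterated conditional laws as in Hoover and Keisler (1984), Lindeberg's replacement method, and sample amplification (Axelrod et al. 2020).

Section 2 defines the problem, and Section 3 describes the posterior dynamics. Section 4 presents the approximation scheme, Section 5 the explicit policies, and Section 6 conclusions. All proofs are collected in the Electronic Companion.

## 2. Problem Definition

Scenario $b\in\{1,\dots,B\}$ has parameter $\theta_b$ and known probability $p_b>0$. A replication of Solution $i\in\{1,\dots,k\}$ in scenario $b$ returns an independent $N(y_i(\theta_b),\lambda_i^2(\theta_b))$ output with known variance. As in the learning model of Kim et al. (2022), the means $y_i(\theta_b)$ have independent normal priors. Let $L\ge1$ bound the absolute prior means, all prior and output standard deviations, and the reciprocals of these standard deviations.

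Let $X_b\in\mathbb R^k$ be the unit vector that marks $\arg\min_i y_i(\theta_b)$. The vector of *preference probabilities* is
$$P=\sum_{b=1}^B p_bX_b,$$
and an MPB is a solution that maximizes $P_i$.

A *policy* chooses each solution-scenario pair after seeing all previous outputs, possibly at random, and finally returns a solution $\hat\imath$. Its probability of correct selection (PCS) is $\Pr(P_{\hat\imath}=\max_iP_i)$, taken over the prior and the outputs. Let $\mathrm{PCS}^*(n)$ be the supremum over policies that never use more than $n$ replications.

**Assumption 1.** Each solution is best in each scenario with prior probability at least $q_0>0$.

The assumption holds with $q_0=1/k$ whenever the prior treats the solutions symmetrically within each scenario. Exact evaluation of $\mathrm{PCS}^*$ is NP-hard even then. For $k=2$ and $n=0$, it exceeds $1/2$ exactly when the $p_b$ can be split into two sets of equal weight.

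## 3. Posterior Dynamics of the Preference Probabilities

The *state* $s$ of a scenario lists the number of replications and the sum of outputs of each solution. Define
$$q_b(s)=\mathrm E[X_b\mid s],\qquad C_b(s)=\operatorname{diag}q_b(s)-q_b(s)q_b(s)^\top .$$
Under any policy, the scenarios remain independent under the posterior. A replication moves only its own scenario's state, with a law determined by that state and the solution simulated.

Let $s_b^t$ be the state after $t$ replications in total. Let $\mathcal F_t$ contain the history and the choice of the next pair. Fix a set of scenarios and a scale $\sigma$ such that $w_b:=p_b/\sigma\le\rho$ on that set. Summing over the set, define
$$N_t=\sum_bw_b\{q_b(s_b^t)-q_b(s_b^0)\},\quad V_t=\sum_bw_b^2C_b(s_b^t),\quad Q_t=\sum_{j\le t}\operatorname{Cov}(N_j-N_{j-1}\mid\mathcal F_{j-1}).$$
Thus $N$ is the centered posterior mean of this part of $P/\sigma$, $V$ is its posterior covariance, and $Q$ is the predictable covariation of the martingale $N$.

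The first lemma says that a sum of small functions of the states stays close to its cumulative drift, however the policy adapts.

**Lemma 1.** *Let $u_b$ take values in $[0,\bar u]$. Put $U_t=\sum_bu_b(s_b^t)$, $\Delta_t=\mathrm E[U_t-U_{t-1}\mid\mathcal F_{t-1}]$ and $M_t=U_t-U_0-\sum_{j\le t}\Delta_j$. Under any policy,*
$$\mathrm E\max_{t\le n}M_t^2\le4\bar u\,\mathrm E\Big[U_n+2\sum_{t\le n}\max(-\Delta_t,0)\Big].$$

The law of total variance makes $V+Q$ a martingale. Taking $u_b=w_b^2x^\top C_bx$ with $x\in[-1,1]^k$ therefore gives
$$\mathrm E\max_{t\le n}\{x^\top(V_t+Q_t-V_0)x\}^2\le8\rho^2x^\top V_0x.\tag{1}$$

The second lemma is a normal approximation. Throughout, $Z$ denotes an independent standard normal vector, and $\preceq$ is the positive semidefinite order.

**Lemma 2.** *Let $(M_t)_{t\le T}$ be a martingale in $\mathbb R^d$ with $M_0=0$ and increments of norm at most $\rho$. Suppose its predictable covariation satisfies $\langle M\rangle_T\preceq\Gamma$ for a fixed matrix $\Gamma$. Let $G=M_T+(\Gamma-\langle M\rangle_T)^{1/2}Z$.*

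*(i) If $f$ is 1-Lipschitz, then $|\mathrm Ef(G)-\mathrm Ef(\Gamma^{1/2}Z)|\le C_d(\rho\operatorname{tr}\Gamma)^{1/3}$.*

*(ii) Suppose $\langle M\rangle_T\preceq\Gamma-aI$ with $a>0$. Let $h_t:\mathbb R^d\to[0,1]$ be adapted random functions. Suppose each step is of one of two kinds, known before the step: either $h_t=h_{t-1}$, or $M_t=M_{t-1}$ and $\mathrm E[h_t(x)\mid\mathcal F_{t-1}]\le h_{t-1}(x)$ for all $x$. Then*
$$\mathrm Eh_T(G)\le\mathrm Eh_0(\Gamma^{1/2}Z)+C_da^{-3/2}\rho\operatorname{tr}\Gamma .$$
*In particular, the last term bounds the total variation distance between $G$ and $N(0,\Gamma)$.*

We call the normal vector added to $M_T$ the *filler*.

## 4. An Approximation Scheme for the Dynamic Program

We count real arithmetic and random variate generation at unit cost. The scheme needs only normal integrals of fixed dimension to fixed accuracy.

**Theorem 1.** *Fix $k$, $q_0$ and $\varepsilon>0$. There is an algorithm that, given any instance satisfying Assumption 1 and any budget $n$, runs in time polynomial in $B$, $n$ and $L$ and returns a policy with the following properties. It uses at most $n$ replications, makes each decision in polynomial time, and has PCS at least $\mathrm{PCS}^*(n)-\varepsilon$.*

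In this section $\varepsilon$ is small, and constants in $O(\cdot)$ depend only on $k$ and $q_0$. The parameter $\rho$ is chosen last. The symbol $o(1)$ denotes a quantity that vanishes as $\rho\to0$ with $k,q_0,\varepsilon$ fixed, uniformly over instances, budgets and policies.

### 4.1. Heavy and Light Scenarios

**Lemma 3.** *For $\varepsilon,\rho\in(0,1)$ there is $H=H(\varepsilon,\rho)$ with the following property. The scenarios can be split, in polynomial time, into at most $H$ heavy ones and the remaining light ones, so that one of the following holds.*

*(a) Replacing the light part of $P$ by its prior mean changes the set of MPBs with probability $O(\varepsilon)$.*

*(b) With $\sigma^2=\sum_{b\text{ light}}p_b^2>0$, every light scenario has $p_b\le\rho\sigma$.*

Case (a) leaves a DP of bounded dimension. In case (b), define $N,V,Q$ from the light scenarios, so that $\sum_bw_b^2=1$. Assumption 1 and the Berry–Esseen theorem, applied given the heavy scenarios, yield
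$$\Pr(|P_i-P_j|\le x\sigma\text{ for some }i\ne j)=O(x+\rho).\tag{2}$$

The next lemma lets us work with finitely many states and a slightly larger budget.

**Lemma 4.** *(i) There is a Bayesian model with independent scenarios, each having polynomially many states over $n$ replications, that approximates the normal model as follows. Any policy with budget $n$ for either model translates into one for the other, with the same budget and a loss of at most $\varepsilon$ in PCS.*

*(ii) There is $\zeta=\zeta(k,q_0,\varepsilon)\in(0,1)$ such that $\mathrm{PCS}^*(\lfloor(1+\zeta)n\rfloor)\le\mathrm{PCS}^*(n)+O(\varepsilon)$ for all $n$.*

For the rest of the section we use the finite model and assume case (b). Let
$$f_i(x)=\max\{0,\,1+(x_i-\max\nolimits_jx_j)/\varepsilon\}.$$
Let $\bar x$ be the prior mean of the light part of $P/\sigma$. For a vector $\mathbf s$ of heavy states, define
$$\psi_i(\mathbf s,x,V)=\mathrm E\Big[f_i\Big(\sum_{b\text{ heavy}}p_bX_b/\sigma+\bar x+x+V^{1/2}Z\Big)\,\Big|\,\mathbf s\Big].$$
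By (2) and Lemma 2(i), applied to the independent terms of the final posterior, every policy satisfies
$$\mathrm{PCS}=\mathrm E\,\psi_{\hat\imath}(\mathbf s,N,V)+O(\varepsilon)+o(1),\tag{3}$$
where the arguments take their final values. Since $f_i$ is $O(1/\varepsilon)$-Lipschitz,
$$|\psi_i(\mathbf s,x,V)-\psi_i(\mathbf s,x',V')|=O\big((\|x-x'\|+\|V-V'\|^{1/2})/\varepsilon\big).\tag{4}$$

### 4.2. Messages and the Inner Linear Program

By (3), the final reward depends on the light scenarios essentially through $(N,V)$. This pair is not a state for the DP, because the cost of reducing $V$ further depends on the individual scenarios. We handle that dependence with a tree of messages and a linear program (LP).

Set $\eta=\varepsilon^4$ and $K=\lceil\eta^{-4}\rceil$. Fix a number of rounds $R\in\{K,K^2,\dots,K^K\}$ and put $\beta=(\eta/R)^4$. Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm. We use the following finite sets.

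- $\mathcal V$ is a $\beta$-net, in $\|\cdot\|_1$, of the positive semidefinite matrices of trace at most 1.
- $\mathcal C=\{0,\beta n,2\beta n,\dots,\lceil1/\beta\rceil\beta n\}$.
- Partition the ball of radius $1/\beta$ in $\mathbb R^k$ into cells of diameter at most $\beta$, and take its complement as one more cell. Let $[x]$ be a fixed point in the cell of $x$, and let $\mathcal O$ be the set of these points.
- $\mathcal M_R=\mathcal V\times\mathcal C$. For $r=R-1,\dots,1$, let $\mathcal M_r=\mathcal V\times\mathcal C\times\mathcal P_r$, where $\mathcal P_r$ is a $\beta$-net, in total variation, of the distributions on $\mathcal O\times\mathcal M_{r+1}$. Let $\mathcal P_0$ be such a net of the distributions on $\mathcal M_1$.

A *message* $a_r\in\mathcal M_r$ consists of a target covariance, a budget for round $r$, and a *forecast* of the next observation and message. The forecast is needed because a good policy may use one round to prepare for later ones, and a scenario acting alone must know what to prepare for.

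A *node* of depth $r$ is a sequence $z=(a_1,o_1,\dots,o_{r-1},a_r)$ with $o_j\in\mathcal O$. Write $V(z)$, $c(z)$ and $\phi_z$ for the components of $a_r$, so that $\phi_z$ is a distribution on the children of $z$. The root has covariance $V_0$ and a forecast $\phi_0\in\mathcal P_0$. Let $\nu(z)$ be the probability of reaching $z$ when children are drawn from the forecasts. With $z^-$ the parent of $z$, put
$$\Gamma(z)=V(z^-)-V(z)+(\eta/R)I.$$
The number of nodes depends only on $k$ and $\varepsilon$.

A *local policy* for a light scenario sees the current node and its own state. It either simulates a solution or ends its part of the round, possibly at random. Run the local policies independently along the fixed path to $z$. Let $\bar V(z)$ be the expected value of $V$ on leaving $z$, and let $\bar c(z)$ be the expected number of replications made at $z$. At the root, $\bar V=V_0$. The inner problem is
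$$\min\sum_z\nu(z)e(z),\qquad e(z):=\|\bar V(z)-V(z)\|_1+(\bar c(z)-c(z))^+/n.\tag{5}$$

This is an LP of polynomial size. Its variables are the probabilities that scenario $b$ takes a given action in a given state at a given node. Its constraints conserve flow, and the mass that stops at $z$ is the initial mass at each child of $z$. Fix an optimal solution, and call a node *good* if $e\le\sqrt\beta$ there and at all its ancestors.

Let $\bar\Gamma(z)=\bar V(z^-)-\bar V(z)$, which is the covariance of the increment of $N$ at $z$. At a good node,
$$\frac{\eta}{2R}I\preceq\Gamma(z)-\bar\Gamma(z)\preceq\frac{3\eta}{2R}I.\tag{6}$$

### 4.3. The Outer Dynamic Program

In the outer DP, a controller with budget $(1+R\beta)n$ repeatedly takes one of these actions:

- simulate a solution in a heavy scenario, at unit cost;
- send the next message, provided that the resulting node $z$ is good, pay $c(z)$, and observe $[\Gamma(z)^{1/2}Z]$;
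- give up, with reward 0.

After $R$ messages and observations, it may select $i$ and receive $\psi_i(\mathbf s,o_1+\dots+o_R,V(z))$. This DP has polynomially many states. Let $W_0(R,\phi_0)$ be its value.

**Algorithm 1: Approximation scheme for the finite model**

1. Split the scenarios as in Lemma 3. In case (a), replace the light part of $P$ by its mean, solve the remaining DP exactly, and stop.
2. For every $(R,\phi_0)$, solve (5) and then the outer DP. Keep the pair with the largest $W_0$.
3. Follow the optimal outer strategy. When it enters node $z$, run the local policies. Give it the observation $[\Delta N+(\Gamma(z)-\bar\Gamma(z))^{1/2}Z]$, where $\Delta N$ is the increment of $N$ in that round.
4. Once a light scenario has used $\lfloor\sqrt\rho\,n\rfloor$ replications, draw its further outputs from their posterior predictive law without simulating. Stop with an arbitrary selection if more than $(1+\varepsilon)n$ replications would be needed.

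**Proposition 1.** *For every $(R,\phi_0)$, the policy in Steps 3 and 4 has PCS at least $W_0(R,\phi_0)-O(\varepsilon)-o(1)$.*

**Proposition 2.** *For some $(R,\phi_0)$, we have $W_0(R,\phi_0)\ge\mathrm{PCS}^*(n)-O(\varepsilon)-o(1)$.*

Proposition 2 is the main step. An optimal policy may react to every output, so its increments over a round need not be normal. We show that, at a suitable time scale, consecutive rounds have nearly equal covariation. The increment of one round can then serve as the normal observation belonging to the previous round's message. A duality argument shows that scenarios acting alone can meet the targets in these messages.

**Remark 1:** Normality of the outputs enters only through Lemma 4. With budget $(1+\varepsilon)n$, the scheme applies to any finite-state Bayesian model with independent scenarios that satisfies Assumption 1. The priors may be correlated across solutions.

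**Remark 2:** The message sets, and hence $H$, have tower-type size in $1/\varepsilon$. Theorem 1 is therefore a result about complexity and structure. The policies in the next section have no such constants.

## 5. Explicit Sampling Policies

### 5.1. Comparing Two Solutions

Fix Solutions $i$ and $j$, and let $D_b=X_{bi}-X_{bj}$. Let $\mathrm{PCS}^*_{ij}(n)$ be the largest probability of naming one of the two whose preference probability is at least the other's. When $k=2$, this is $\mathrm{PCS}^*(n)$. Put
$$\sigma^2=\operatorname{Var}(P_i-P_j),\qquad\mu=\mathrm E[P_i-P_j]/\sigma,\qquad w_b=p_b/\sigma,\qquad\rho=\max_bw_b .$$
Let each scenario follow its own sampling and stopping rule, using only its own outputs, and define
$$v=\inf\sum_bw_b^2\,\mathrm E\operatorname{Var}(D_b\mid\text{final state})\quad\text{subject to}\quad\sum_b\mathrm E[\text{replications in }b]\le n.\tag{7}$$
The Lagrangian relaxation of (7) is exact. At a price $\kappa$ per replication, it separates into the stopping problems
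$$u_b(s)=\min\Big\{w_b^2\operatorname{Var}(D_b\mid s),\ \kappa+\min_l\mathrm E[u_b(s')\mid s,l]\Big\},\tag{8}$$
where $s'$ is the state after simulating Solution $l$.

**Theorem 2.** *Let $\Psi(\mu,v)=\mathrm E\,\Phi\big(|\mu+\sqrt{1-v}\,Z|/\sqrt v\big)$. There is an absolute constant $C$ such that, for all independent normal priors, all $p$ and all $n\ge1$,*
$$|\mathrm{PCS}^*_{ij}(n)-\Psi(\mu,v)|\le C\rho^{1/6}.$$
*For $\rho<1$, the following policy is within $C\rho^{1/6}$ of optimal. Take feasible rules within $\rho$ of the infimum in (7). Skip each scenario with probability $\rho^{1/3}$, cap each at $\lfloor\rho n\rfloor$ replications, and stop if the budget runs out. Name the solution more likely to be ahead.*

Assumption 1 is not needed here. The acquisition function is the reduction in the posterior variance of $P_i-P_j$. Posterior variance is a familiar design criterion for estimating a probability (Bect et al. 2012). Theorem 2 shows that minimizing it also maximizes the PCS as $\rho\to0$, at every budget. In this limit, nothing is gained by consulting the running vote.

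### 5.2. The Value of Dynamic Sampling

Let $p_b=1/B$, let all priors be $N(0,1)$, and let all output variances equal $\lambda^2$. With $n=mB$, the value of (7) is a convex function $v(m)$ that does not depend on $B$. Let $\gamma_k$ be the expected maximum of $k$ independent standard normal variables.

We use a *doubling rule* of depth $J$. At stage $l=0,\dots,J$, it brings every solution in the scenario to $4^l$ replications. It stops if the two smallest sample means differ by at least $2\lambda2^{-l}\sqrt{J-l}$.

**Algorithm 2: Two-stage selection of the MPB**

1. In every scenario, run the deepest doubling rule whose expected cost is at most $m_0=m^{3/4}$. Select arbitrarily if this would take more than $2m_0B$ replications.
2. Call the two solutions with the largest posterior mean preference probabilities the *leaders*.
3. Compare the leaders by the policy of Theorem 2, with the current posterior as prior and budget $\lfloor(m-2m_0)B\rfloor$.

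**Theorem 3.** *Fix $k$ and $\lambda$, and let $n=\lfloor mB\rfloor$. Let $B\to\infty$, taking either upper or lower limits, and then let $m\to\infty$.*

*(i) $v(m)=\Theta(1/m)$.*

*(ii) The optimal probability of false selection and that of Algorithm 2 both equal*
$$(1+o(1))\,\gamma_k\sqrt{v(m)/\pi}=\Theta(m^{-1/2}).$$

*(iii) Among allocations fixed before sampling, with any selection rule, the smallest probability of false selection is $\Theta(m^{-1/4})$.*

Thus an error probability $\alpha$ requires order $B/\alpha^2$ replications with dynamic sampling and order $B/\alpha^4$ without it. The inner gain comes from spending little on scenarios with a clear winner, as in sequential nested simulation (Broadie et al. 2011). The square root that converts inner error into outer error is the familiar noise sensitivity of a majority vote (Benjamini et al. 1999).

## 6. Conclusions

For a fixed number of solutions, the Bayesian DP for selecting the MPB can be approximated to any additive accuracy in polynomial time, without exceeding the budget. With many scenarios, the posterior variance of the difference between the two leaders is the right acquisition function when $k=2$, and in the symmetric model when the error probability is small.

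Several limitations remain. The constants in Theorem 1 are too large for computation, and its guarantee is additive, so it says little once the optimal error is below $\varepsilon$. Theorem 3 is an iterated limit, and we have not tested the policies numerically. Priors correlated across scenarios, and a number of solutions that grows with $B$, are not covered.

---

# Electronic Companion

## EC.1. Proofs of Results in Section 3

**Proof of Lemma 1.** At step $t$, at most one term of $U$ changes, say from $u$ to $u'$. Since $(u'-u)^2=u'^2-u^2-2u(u'-u)$,
$$\mathrm E[(M_t-M_{t-1})^2\mid\mathcal F_{t-1}]\le\mathrm E[u'^2-u^2\mid\mathcal F_{t-1}]+2\bar u\max(-\Delta_t,0).$$
The terms $u'^2-u^2$ telescope to at most $\sum_bu_b(s_b^n)^2\le\bar uU_n$. Sum over $t$ and apply Doob's $L^2$ inequality. ∎

**Proof of Lemma 2.** Suppose $f$ has third derivatives bounded by $\ell$, and define
$$F_t=\mathrm E_Z\,f\big(M_t+(\Gamma-\langle M\rangle_t)^{1/2}Z\big).$$
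Given $\mathcal F_{t-1}$, the function $g(x)=\mathrm E_Zf(M_{t-1}+x+(\Gamma-\langle M\rangle_t)^{1/2}Z)$ is known. We have $F_t=g(M_t-M_{t-1})$, while $F_{t-1}$ is the mean of $g$ at a centered normal vector with the same covariance as this increment. Both vectors have third absolute moment at most $C_d\rho\operatorname{tr}(\langle M\rangle_t-\langle M\rangle_{t-1})$. Taylor's theorem gives
$$|\mathrm E[F_t\mid\mathcal F_{t-1}]-F_{t-1}|\le C_d\ell\rho\operatorname{tr}(\langle M\rangle_t-\langle M\rangle_{t-1}).\tag{EC.1}$$
These errors sum to at most $C_d\ell\rho\operatorname{tr}\Gamma$.

For (i), convolve $f$ with $N(0,r^2I)$. This changes $f$ by at most $r\sqrt d$ and gives $\ell\le C_d/r^2$. Take $r=(\rho\operatorname{tr}\Gamma)^{1/3}$.

For (ii), define $F_t$ with $h_t$ in place of $f$. At a step of the first kind, $g$ is a bounded function convolved with $N(0,aI)$, so (EC.1) holds with $\ell\le C_da^{-3/2}$. At a step of the second kind, $\mathrm E[F_t\mid\mathcal F_{t-1}]\le F_{t-1}$. Sum over $t$. Taking $h_t$ to be a fixed indicator gives the total variation bound. ∎

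## EC.2. Proofs of Results in Section 4

**Proof of Lemma 3.** Sort $p_1\ge\dots\ge p_B$ and let $\sigma_h^2=\sum_{b>h}p_b^2$. Choose an even $H\ge\varepsilon^{-2}$ with $(1-\rho^2)^{H/4}\le\varepsilon\rho$. If $B\le H$, declare all scenarios heavy, and (a) holds. If $p_{h+1}\le\rho\sigma_h$ for some $0\le h<H$, declare the first $h$ heavy, and (b) holds.

Otherwise declare the first $H$ heavy. We have $\sigma_{h+1}^2\le(1-\rho^2)\sigma_h^2$ for $h<H$, so
$$\sigma_H\le(1-\rho^2)^{H/4}\sigma_{H/2}\le\varepsilon p_{H/2}.$$
By Chebyshev's inequality, the light part of $P_i-P_j$ is within $p_{H/2}/4$ of its mean except with probability $O(\varepsilon^2)$.

For the heavy part we use the Kolmogorov–Rogozin inequality (Petrov 1995). Suppose that each of $l$ terms in a sum of independent variables gives mass at most $1-q_0$ to every interval of length $x$. Then the sum gives mass $O((lq_0)^{-1/2})$ to every such interval. This applies with $l=H/2$ and $x=p_{H/2}/2$. Hence the heavy part plus the mean of the light part exceeds $p_{H/2}/4$ in absolute value except with probability $O(\varepsilon)$. A union bound over pairs gives (a). ∎

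The next two proofs use *fabrication*: an output is drawn from its posterior predictive law, computed as if all earlier outputs were real. Suppose that once a scenario has a fabricated output, all its later outputs are fabricated. Then the history has the same law as without fabrication. Let $X_b'$ be drawn from the nominal final posterior in the affected scenarios, and let $X_b'=X_b$ in the others. Because the posterior is a product, the history and $X'$ have the same joint law as the history and $X$ in the unmodified run.

**Proof of Lemma 4.** (i) Round each mean to the nearest point $\bar y$ of $h\mathbb Z\cap[-L',L']$, and break ties between solutions by index. Given $\bar y$, let an output equal $x\in h\mathbb Z\cap[-2L',2L']$ with probability proportional to $\exp\{-(x-\bar y)^2/(2\lambda^2)\}$, where $\lambda$ is the pair's output standard deviation. Counts and sums are sufficient statistics in this model.

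Add independent uniform noise on $[-h/2,h/2]$ to such an output. If the true mean $y$ satisfies $|y|\le L'$, the result is within $O(hL+e^{-L'^2/(4L^2)})$ of $N(y,\lambda^2)$ in total variation. Take $L'$ and $1/h$ to be sufficiently large polynomials in $nBL/\varepsilon$. Then all $knB$ potential outputs and all $X_b$ can be coupled to agree, except with probability $\min(\varepsilon,q_0/2)$. Adding the uniform noise translates a policy in one direction, and rounding translates it in the other. The finite model satisfies Assumption 1 with $q_0/2$, and its transition probabilities and posteriors are sums of polynomially many terms.

(ii) Let $g=\lfloor(1+\zeta)n\rfloor-n$. We may assume $g\ge1$, so that $n\ge1/\zeta$. Apply Lemma 3 with $\rho=\varepsilon^{10}$. Take a policy within $O(\varepsilon)$ of optimal that uses exactly $n+g$ replications. In case (a), we may assume that it simulates only heavy scenarios. We modify it to save $g$ replications with probability $1-O(\varepsilon)$, and we stop it if it would exceed $n$.

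*Light scenarios, in case (b).* Mark each independently with probability $\varepsilon^4$. Fabricate all outputs of marked scenarios, and all outputs beyond the first $\lceil\sqrt\rho\,n\rceil$ of the others. At most $2/\sqrt\rho$ scenarios exceed this cap. Hence $\sum_bw_b(X_b-X_b')$ has expected norm $O(\varepsilon^2+\sqrt\rho)$. By Markov's inequality and (2), the PCS falls by $O(\varepsilon)$.

Suppose at least $n/2$ nominal replications are light. If $n/4$ of them lie beyond the caps, they are saved. Otherwise at least $n/4$ lie within the caps. The marks are independent of the history, so given the history they save a number of these with mean at least $\varepsilon^4n/4$ and variance $O(\varepsilon^4\sqrt\rho\,n^2)$, provided $\zeta\le\sqrt\rho$. Except with probability $O(\varepsilon)$, the saving is at least $\varepsilon^4n/8$, which is at least $g$ for small $\zeta$.

*Heavy scenarios.* Let $l=\lfloor n/(4kH)\rfloor$. For each heavy pair, replace outputs $l+1,\dots,l+g$ by normal draws with the correct variance, centered at the average of its first $l$ outputs. Given the means, the relative entropy between the real and modified output sequences of a pair is $g/(2l)$. For small $\zeta$ we have $kHg/l\le\varepsilon^2$. By Pinsker's inequality, the joint law of the means and the run changes by at most $\varepsilon$.

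If at least $n/2$ nominal replications are heavy, some pair receives at least $2l\ge l+g$ of them, and $g$ are saved. One of the two cases always occurs. ∎

**Proof of Proposition 1.** First ignore Step 4 of Algorithm 1.

**Step 1.** *Fixed paths.* Fix a complete path $\omega=(a_1,o_1,\dots,a_R,o_R)$ whose nodes $z_1,\dots,z_R$ are good and whose total charge is within the outer budget. Let $\Pr_\omega$ be the law under which the local policies run along these nodes, whatever they observe. Under this law, the scenarios are independent.

The stacked vector of the $R$ increments of $N$ is a sum of independent centered vectors of norm at most $\sqrt{2R}\,\rho$. By the martingale property, its covariance is block diagonal with blocks $\bar\Gamma(z_r)$. By (6) and Lemma 2(ii),
$$\Pr\nolimits_\omega(\text{the observations are }o_1,\dots,o_R)=\prod_r\Pr\big([\Gamma(z_r)^{1/2}Z]=o_r\big)+o(1).\tag{EC.2}$$
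The expected number of light replications is at most $\sum_rc(z_r)+R\sqrt\beta\,n\le2n$. Under $\Pr_\omega$, each of the following events has probability $1-o(1)$.

1. The final $V$ is within $2\sqrt\beta$ of $V(z_R)$. Its entries have variance $O(\rho^2)$.
2. At most $\rho^{-3/4}$ scenarios request more than $\sqrt\rho\,n$ replications. Their expected number is at most $2/\sqrt\rho$.
3. The replications within the caps number at most $\sum_rc(z_r)+2R\sqrt\beta\,n$. Their variance is at most $2\sqrt\rho\,n^2$.

**Step 2.** *The actual run.* Take the outer strategy to be deterministic. The probability that the run produces $\omega$ and a given heavy history is the left side of (EC.2) times the probability of those heavy outputs, or zero if the strategy would act differently. The same formula holds in the outer DP, with the product on the right side of (EC.2). For each $\omega$, the heavy factors sum to at most 1.

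The number of paths does not depend on $\rho$. Hence the complete transcripts of the run and of the outer DP agree in law up to $o(1)$. For the same reason, the probability of completing a path on which one of events 1–3 fails is $o(1)$.

**Step 3.** *Rewards.* By (6), the sum of the fillers has expected norm $O(\sqrt\eta)$. Some observation falls in the unbounded cell with probability $O(R\beta^2)+o(1)$. Otherwise the rounding errors total at most $R\beta$. Therefore (3), (4) and event 1 give a PCS of at least $W_0-O(\varepsilon)-o(1)$.

Now restore Step 4. Fabrication leaves the law of the history unchanged. On event 2, it moves $P/\sigma$ by at most $2\rho^{1/4}$, which costs $o(1)$ by (2). On event 3, at most $(1+R\beta+2R\sqrt\beta)n\le(1+\varepsilon)n$ replications are used, so the run is not cut short. ∎

**Proof of Proposition 2.** Run an optimal policy with budget $n$. In this proof, $\|\cdot\|$ denotes the Frobenius norm for matrices.

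**Step 1.** *Choice of $R$.* For $R=K^j$ with $0\le j\le K$, define
$$\tau_r=\min\{t:\operatorname{tr}Q_t\ge r/R\}\wedge n,\qquad A_r=Q_{\tau_r}-Q_{\tau_{r-1}}\qquad(1\le r\le R),$$
with $\tau_0=0$, $\tau_{R+1}=\tau_R$ and $A_{R+1}=0$. Round $r$ runs from $\tau_{r-1}$ to $\tau_r$. One step adds at most $\rho^2$ to $\operatorname{tr}Q$, so $\|A_r\|\le\operatorname{tr}A_r\le2/R$ for small $\rho$.

The energy $E_j=R\,\mathrm E\sum_r\|A_r\|^2$ lies in $[0,4]$. Each round at level $j-1$ is a block of $K$ rounds at level $j$. If $\bar A_r$ is the average over the block containing $r$, then
$$E_j-E_{j-1}=R\,\mathrm E\sum_r\|A_r-\bar A_r\|^2 .$$
Fix $j\ge1$ for which this is at most $4/K$. By the Cauchy–Schwarz inequality, $\mathrm E\sum_r\|A_r-\bar A_r\|\le2/\sqrt K$. There are $R/K$ block boundaries, so
$$\mathrm E\sum_{r=1}^R\|A_{r+1}-A_r\|\le4/\sqrt K+4/K=O(\eta^2).\tag{EC.3}$$

**Step 2.** *Observations.* Let $V^{(r)}\in\mathcal V$ be within $\beta$ of $V_{\tau_r}$, and let $V^{(0)}=V_0$. Put $\Gamma_r=V^{(r-1)}-V^{(r)}+(\eta/R)I$. Let $\mathcal E$ be the event that $\tau_R=n$ and
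$$\|\Gamma_r-A_r-(\eta/R)I\|\le3\beta\quad\text{for all }r\le R.$$
By (1) and $\operatorname{tr}V_0\le1-1/k$, we have $\Pr(\mathcal E)=1-o(1)$.

Define $G_r$ from round $r+1$ as follows. Accumulate the increments of $N$ from time $\tau_r$. Stop at $\tau_{r+1}$, or earlier if the next step would make the accumulated covariation violate the bound $\preceq\Gamma_r-\frac\eta{2R}I$. Then add the filler that completes the covariance to $\Gamma_r$. If $\Gamma_r-\frac\eta{2R}I$ is not positive semidefinite, which is impossible on $\mathcal E$, put $G_r=0$. Let $o_r=[G_r]$.

On $\mathcal E$, an early stop requires $\|A_{r+1}-A_r\|\ge\eta/(4R)$. By (EC.3), the expected number of such rounds is $O(\eta R)$. The omitted increments, including those of round 1, therefore have covariation of expected trace $O(\eta)+o(1)$. On $\mathcal E$, the total trace of the filler covariances exceeds the omitted trace by at most $k\eta+3kR\beta$. Off $\mathcal E$, it is bounded independently of $\rho$. Hence
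$$\mathrm E\Big\|N_{\tau_R}-\sum_rG_r\Big\|^2=O(\eta)+o(1).$$
Since $\mathrm E\|G_r\|^2\le2$, each $G_r$ falls in the unbounded cell with probability at most $2\beta^2$. By (3) and (4),
$$\mathrm E\,\psi_{\hat\imath}\Big(\mathbf s^{\tau_R},\sum_ro_r,V^{(R)}\Big)\ge\mathrm{PCS}^*(n)-O(\varepsilon)-o(1).\tag{EC.4}$$

**Step 3.** *Messages.* Let $\mathcal G_r$ be generated by $\mathcal F_{\tau_r}$ and $G_1,\dots,G_{r-1}$. Let $c_r\in\mathcal C$ be the number of light replications in round $r$, rounded up. Put $a_R=(V^{(R)},c_R)$.

Working backward, put $a_r=(V^{(r)},c_r,\phi_r)$, where $\phi_r\in\mathcal P_r$ is within $\beta$ of the conditional law of $(o_r,a_{r+1})$ given $\mathcal G_r$. Choose $\phi_0\in\mathcal P_0$ within $\beta$ of the law of $a_1$. The node $z_r=(a_1,o_1,\dots,a_r)$ is $\mathcal G_r$-measurable. By induction, its law is within $r\beta$ in total variation of $\nu$ on the nodes of depth $r$.

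**Step 4.** *The value of (5) is $O(R^2\beta)+o(1)$.* By the minimax theorem, the value is the maximum, over matrices $\Lambda_z$ with entries in $[-1,1]$ and prices $\kappa_z\in[0,1/n]$, of
$$\min\sum_z\nu(z)\{\langle\Lambda_z,\bar V(z)\rangle+\kappa_z\bar c(z)\}-\sum_z\nu(z)\ell(z),\tag{EC.5}$$
where $\ell(z)=\langle\Lambda_z,V(z)\rangle+\kappa_zc(z)=O(1)$.

Fix the multipliers. The minimum separates over scenarios, with Bellman equations
$$u_b(s,z)=\min\Big\{w_b^2\langle\Lambda_z,C_b(s)\rangle+\sum_{z'}\phi_z(z')u_b(s,z'),\ \ \kappa_z+\min_i\mathrm E[u_b(s',z)\mid s,i]\Big\}.\tag{EC.6}$$
The sum is empty at a leaf, and the second option is absent once the scenario has had $n$ replications. Because $\|C_b\|_1\le2$, prices are nonnegative and stopping is always allowed, we have $|u_b|\le2Rw_b^2$. Put $U_t(z)=\sum_bu_b(s_b^t,z)$, so that $|U_t(z)|\le2R$. The minimum in (EC.5) equals $\sum_z\phi_0(z)U_0(z)$.

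For each fixed $z$, (EC.6) shows that $U_t(z)$ has drift at least $-\kappa_z$ at each light replication. Apply Lemma 1 to $u_b(\cdot,z)+2Rw_b^2$. The martingale part of $U_t(z)$ has maximal second moment $O(R^2\rho^2)$. Let $\xi$ be twice its largest absolute value over all times and all nodes. Then $\mathrm E\xi=o(1)$, uniformly in the multipliers.

This bound covers every node at once. It therefore applies to $z_r$, although $z_r$ is known only at the end of round $r$:
$$U_{\tau_{r-1}}(z_r)\le U_{\tau_r}(z_r)+\kappa_{z_r}c(z_r)+\xi .$$
The first option in (EC.6) and the accuracy of the forecast give
$$U_{\tau_r}(z_r)\le\langle\Lambda_{z_r},V(z_r)\rangle+\mathrm E[U_{\tau_r}(z_{r+1})\mid\mathcal G_r]+O(R\beta),$$
where the conditional expectation is absent for $r=R$. Take expectations and telescope:
$$\sum_z\phi_0(z)U_0(z)\le\mathrm E\sum_r\ell(z_r)+O(R^2\beta)+o(1).$$
By Step 3, $\mathrm E\sum_r\ell(z_r)=\sum_z\nu(z)\ell(z)+O(R^2\beta)$. This bounds (EC.5) and proves the claim.

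Markov's inequality and Step 3 now show that $z_R$ fails to be good with probability
$$O(R^2\sqrt\beta)+o(1)=O(\eta^2)+o(1).$$

**Step 5.** *Comparison with the outer DP.* Let $W(\mathbf s,z,o)$ be the outer value after observing $o$ at node $z$. Read the optimal policy as a sequence of outer actions. Its heavy replications occur in their own order, and message $a_r$ is sent at time $\tau_r$. The charges never exceed $(1+R\beta)n$, so these actions are feasible while the nodes are good.

Condition on $\mathcal G_r$, with $z_r$ good. Apply Lemma 2(ii) over round $r+1$ to the martingale defining $G_r$, with $h_t(x)=W(\mathbf s^t,z_r,[x])$. A light replication leaves $h_t$ unchanged. A heavy replication leaves the martingale unchanged and, by the Bellman inequality, does not increase the mean of $h_t(x)$. Hence
$$\mathrm E[W(\mathbf s^{\tau_{r+1}},z_r,o_r)\mid\mathcal G_r]\le\mathrm E_ZW(\mathbf s^{\tau_r},z_r,[\Gamma_r^{1/2}Z])+o(1)\le W(\mathbf s^{\tau_r},z_{r-1},o_{r-1})+o(1).$$
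The second inequality holds because sending $a_r$ is feasible. For $r=1$, the last value is the one at the root, and its mean is at most $W_0$.

Since $W\ge0$, iteration gives
$$W_0\ge\mathrm E[W(\mathbf s^{\tau_R},z_R,o_R);\ z_R\text{ good}]-o(1).$$
This final value is at least the reward for selecting $\hat\imath$. Step 4 and (EC.4) complete the proof. ∎

**Proof of Theorem 1.** Take $\zeta$ from Lemma 4(ii). Put $n_1=\lceil n/(1+\zeta)\rceil$ and $\varepsilon_1=\min(\varepsilon,\zeta/2)$. Then $\mathrm{PCS}^*(n_1)\ge\mathrm{PCS}^*(n)-O(\varepsilon)$. Moreover,
$$n+1-n_1>\zeta n/(1+\zeta)\ge\varepsilon_1n_1,$$
so $\lfloor(1+\varepsilon_1)n_1\rfloor\le n$.

Run Algorithm 1 on the finite model with budget $n_1$ and accuracy $\varepsilon_1$. Choose $\rho$ so that the $o(1)$ terms in Propositions 1 and 2 are at most $\varepsilon_1$. This choice depends only on $k,q_0,\varepsilon$. Lemma 3 in case (a), or the two propositions in case (b), together with Lemma 4(i), give a PCS of at least $\mathrm{PCS}^*(n)-O(\varepsilon)$.

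The algorithm solves a bounded number of LPs of polynomial size, and a bounded number of DPs with at most $H$ heavy scenarios. Rescaling $\varepsilon$ completes the proof. ∎

## EC.3. Proofs of Results in Section 5

**Proof of Theorem 2.** We may assume $\rho<1$. All constants in this proof are absolute. Define scalar $N,V,Q$ from the variables $D_b$ and all scenarios, so that $V_0=1$.

Put $\delta=\rho^{1/6}$. Let $f$ rise linearly from 0 to 1 on $[-\delta,\delta]$ and be constant outside. Define
$$\psi(x,V)=\mathrm Ef(\mu+x+\sqrt VZ),\qquad\chi=\max(\psi,1-\psi).$$
By the Berry–Esseen theorem and Lemma 2(i), the best decision after any sampling rule is correct with probability $\mathrm E\chi(N,V)+O(\delta)$. Similarly, $\Psi(\mu,v)=\mathrm E\chi(\sqrt{1-v}\,Z,v)+O(\delta)$. Also,
$$|\chi(x,V)-\chi(x',V')|\le(|x-x'|+|V-V'|^{1/2})/\delta.\tag{EC.7}$$

**Step 1.** *Upper bound.* Randomization makes the value of (7) convex and nonincreasing in the budget, and the value is 1 at budget zero. Let $-\kappa$ be a subgradient at $n$. Then $0\le\kappa n\le1$, and the optimal costs in (8) satisfy $\sum_bu_b(s_b^0)=v+\kappa n$.

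For any policy, $U_t=\sum_bu_b(s_b^t)$ has drift at least $-\kappa$ and satisfies $U_t\le V_t$. Lemma 1 gives $V_n\ge v-|M_n|$ with $\mathrm EM_n^2\le12\rho^2$. By (1),
$$\mathrm E(Q_n-(1-v))^+=O(\rho).$$

Let $(\tilde N,\tilde Q)$ be $(N,Q)$ stopped just before $Q$ would exceed $1-v$. Then $\mathrm E(N_n-\tilde N)^2=\mathrm E(Q_n-\tilde Q)=O(\rho)$, and $\mathrm E|V_n-(1-\tilde Q)|=O(\rho)$. Put $G=\tilde N+(1-v-\tilde Q)^{1/2}Z$. Since $\psi(\tilde N,1-\tilde Q)=\mathrm E_Z\psi(G,v)$, (EC.7), Jensen's inequality and Lemma 2(i) give
$$\mathrm E\chi(N_n,V_n)\le\mathrm E\chi(\tilde N,1-\tilde Q)+O(\delta)\le\mathrm E\chi(G,v)+O(\delta)\le\Psi(\mu,v)+O(\delta).$$

**Step 2.** *Attainment.* Ignore the total budget for the moment. After skipping and capping, the total cost has mean at most $(1-\rho^{1/3})n$ and variance at most $\rho n^2$. It exceeds $n$ with probability at most $\rho^{1/3}$.

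The expected number of scenarios cut short by the cap is at most $1/\rho$, and each contributes at most $\rho^2$ to $V$. Hence $v':=\mathrm EV$ lies in $[v,v+3\rho^{1/3}]$. The scenarios are independent, so $\operatorname{Var}V\le\rho^2$, and $N$ is a sum of independent terms with total variance $1-v'$. By Lemma 2(i) and (EC.7), the policy is correct with probability at least $\Psi(\mu,v')-O(\delta)$.

It remains to show that $\Psi(\mu,v)-\Psi(\mu,v')=O(\sqrt{v'-v})$. Note that $\Psi(\mu,v)$ is the probability that a Brownian motion started at $\mu$ has the same sign at times $1-v$ and 1. If $v\le1/2$, its signs at times $1-v'$ and $1-v$ differ with probability $O(\sqrt{v'-v})$. If $v>1/2$, use the fact that $\Phi(|x|/\sqrt v)$ is Lipschitz in $(x,v)$ on that range. ∎

**Proof of Theorem 3.** Constants may depend on $k$ and $\lambda$.

(i) Consider one scenario, with $D=X_1-X_2$, and a rule with expected cost at most $m$. We use the van Trees argument (Gill and Levit 1995). Let
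$$S=-y_1+\lambda^{-2}\sum(Y-y_1),$$
where the sum is over the outputs $Y$ of Solution 1. This is a data-dependent multiple of the deviation of $y_1$ from its posterior mean, so $\mathrm E[S\mid\text{data}]=0$. Wald's identities give
$$\mathrm ES^2\le1+m/\lambda^2,\qquad\mathrm E[DS]=-\mathrm E[Dy_1]=\gamma_k/(k-1).$$
By the Cauchy–Schwarz inequality,
$$\mathrm E\operatorname{Var}(D\mid\text{data})\ge\frac{\gamma_k^2}{(k-1)^2(1+m/\lambda^2)} .$$

For the upper bound, use the doubling rule and write $x_l=2\lambda2^{-l}\sqrt{J-l}$. Differences of true means and of sample means have bounded densities. The rule therefore continues past stage $l$ with probability $O(x_l)$, and its expected cost is
$$O\Big(1+\sum_l4^lx_l\Big)=O(2^J).$$
A wrong sample best at a stop in stage $l$ requires, for some pair, that an $N(0,2\lambda^24^{-l})$ error exceed $x_l$ plus the positive true gap. Integrating over the gap bounds this probability by $O(2^{-l}e^{-(J-l)})$. The sum over $l$ is $O(2^{-J})$. Thus $\mathrm E\operatorname{tr}C(\text{final state})=O(2^{-J})$, and $v(m)=O(1/m)$.

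(ii) **Step 1.** *Reduction to the leaders.* By symmetry, the first stage of Algorithm 2 leaves expected posterior covariance $aC(s^0)$ in each scenario, where $v(m_0)\le a=O(1/m_0)$.

As $B\to\infty$, the posterior mean and the residual of $\sqrt{kB}\,(P-\mathrm EP)$ converge jointly to $\sqrt{1-a}\,Z'$ and $\sqrt a\,Z''$. Here $Z'$ and $Z''$ are independent standard normal vectors, up to a common shift of coordinates that affects no comparison. Ties have vanishing probability. A nonleader can be the MPB only if three coordinates of $Z'$ lie within $O(\sqrt a\,\|Z''\|)$ of each other, which has probability $O(a)$.

Let $\mathrm{err}(m')$ be the smallest probability of misordering the leaders with $m'B$ further replications. Any policy can be given the first stage for free, and its selection yields a guess of their order. The first stage costs at most $2m_0B$ with probability tending to 1. In the limit, the optimal probability of false selection and that of Algorithm 2 therefore lie between
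$$\mathrm{err}(m)-O(a)\quad\text{and}\quad\mathrm{err}(m-2m_0)+O(a).$$

**Step 2.** *The remaining variance.* Apply Theorem 2 given the first stage, with $m'\in\{m-2m_0,m\}$. Its $\rho$ tends to zero. Measured relative to the original prior variance, the value of (7) lies asymptotically between $v(m'+m_0)$ and $v(m')$.

For the upper bound, run in each scenario a nearly optimal rule with expected cost below $m'$ that ignores the first stage, and use the law of large numbers.

For the lower bound, let $-\kappa$ be a subgradient of $v$ at $m'+m_0$. Let $u$ be the optimal cost of the single-scenario stopping problem with price $\kappa$ and terminal cost $\frac k2\operatorname{Var}(D\mid s)$. The first-stage state $s$ satisfies
$$\mathrm Eu(s)\ge u(s^0)-\kappa m_0=v(m'+m_0)+\kappa m'.$$
The law of large numbers and weak duality give the bound. Both arguments hold for all pairs simultaneously, and hence for the leaders.

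**Step 3.** *The error probability.* Let $T$ be the gap between the two largest coordinates of $Z'$, multiplied by an independent random sign. Its density is bounded and Lipschitz. With $\varphi$ the standard normal density, its value at zero is
$$\tfrac12k(k-1)\int\varphi^2\Phi^{k-2}=\gamma_k/2,$$
by integration by parts. By Theorem 2, a remaining relative variance $v\le a$ gives limiting error probability
$$\mathrm E\,\Phi\big(-|Y|/\sqrt{2v}\big),\qquad Y=\sqrt{1-a}\,T+\sqrt{2(a-v)}\,Z.$$
This is nondecreasing in $v$, since a smaller $v$ corresponds to a more informative observation. As $a\to0$, dominated convergence shows that it equals
$$(1+o(1))\,\gamma_k\int_0^\infty\Phi(-x/\sqrt{2v})\,dx=(1+o(1))\,\gamma_k\sqrt{v/\pi}.$$

Convexity and (i) bound the slope of $v$ on $[m/2,2m]$ by $O(m^{-2})$. Hence $v(m-2m_0)$ and $v(m+m_0)$ both equal $(1+o(1))v(m)$. Finally, $a=O(m^{-3/4})=o(\sqrt{v(m)})$, which proves (ii).

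(iii) Add $\lfloor m\rfloor$ replications to every pair of a given fixed allocation. This can only help. Suppose Solution 1 now has $n_b$ replications in scenario $b$, and let $t_b=(1+n_b/\lambda^2)^{-1/2}$ be its posterior standard deviation.

Reveal the other means in that scenario. Their minimum is independent of the posterior mean of Solution 1, and lies within $t_b$ of it with probability $\Omega(t_b)$. On this event, $X_{b1}-X_{b2}$ has conditional variance $\Omega(1)$. The average of the $n_b$ is at most $2m$. By Jensen's inequality, the average expected posterior variance of $X_{b1}-X_{b2}$ is therefore $\Omega(m^{-1/2})$. The sample best is wrong with probability $O(m^{-1/2})$, so the average expected posterior covariance is $O(m^{-1/2})$.

Pass to a subsequence on which this average converges. By the central limit theorem and (3), with $\varepsilon\to0$, the optimal PCS converges to that of a normal model. In this model one observes $N$, and the normalized preference vector is $N+V^{1/2}Z$. Here $\|V\|=O(m^{-1/2})$, and the residual variance of the difference between coordinates 1 and 2 is $\Omega(m^{-1/2})$.

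For large $m$, the covariance of $N$ is bounded below on the space of contrasts. With probability $\Omega(m^{-1/4})$, therefore, $|N_1-N_2|\le m^{-1/4}$ and both coordinates exceed all others. On this event, every selection is wrong with probability $\Omega(1)$. This proves the lower bound.

Equal allocation also has $\|V\|=O(m^{-1/2})$. It misorders each pair with probability $O(m^{-1/4})$, which gives the matching upper bound. ∎
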